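# Inferring Heterogeneous Higher-Order Interactions from Sparse and Widespread Neural Population Activity

Claude

*Autonomous unpublished manuscript*

## Abstract

Finding the groups of neurons that interact is a combinatorial problem. For $N$ neurons and interactions of order $k$, general algorithms take time $N^{\Theta(k)}$, and a reduction from noisy parity suggests that this is unavoidable. We show that features associated with neural populations remove this barrier. We study binary neurons whose log-probability is an arbitrary function of the spike count plus heterogeneous interactions. The total interaction strength per neuron is bounded, and the nonzero interactions of orders $2$ to $k$ are bounded away from zero. Suppose that the population rate has a density bounded below on a window of sufficiently low rates, and that the higher-order interactions either alternate in sign or shrink in magnitude. Then, for large $N$, all interactions up to order $k$ can be recovered from $O(\log N)$ independent patterns in time $O(N^2\log N)$, with constants singly exponential in $k$. With $b\ge1$ exceptions to the sign rule per neuron and order, the exponent of $N$ becomes $2+\lfloor\log_2b\rfloor$. Once $k$ is at least twice this exponent, it is optimal for statistical query algorithms of fixed tolerance. Statistical query algorithms need $N^{\Omega(k)}$ resources if the rate concentrates on finitely many values. They also do if the rate is widespread only at high values and interactions may be polynomially weak. The proof continues rate-conditioned moments analytically in the population rate, which gives access to patterns too rare to be observed.

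**Keywords:** Higher-order interactions; widespread distribution; sparse activity; heterogeneous population; Markov random field; structure learning; statistical queries

## 1. Introduction

Firing rates and pairwise correlations explain much of the joint activity of small groups of neurons (Schneidman et al., 2006), but larger or more tightly connected populations also display higher-order interactions (HOIs) (Ohiorhenuan et al., 2010; Ganmor et al., 2011). Two regularities accompany them. First, the fraction of active neurons is usually near zero, yet it ranges widely (Tkačik et al., 2014). In a large homogeneous population, such a widespread distribution requires interactions of unbounded order (Amari et al., 2003; Macke et al., 2011). Second, measured interactions tend to change sign from one order to the next (Shimazaki et al., 2015).

Rodríguez-Domínguez and Shimazaki (2023) joined these observations in a family of homogeneous models. Their interactions alternate and shrink, and their population rate remains sparse and widespread as the number $N$ of neurons grows. They identified heterogeneity as a principal open issue: if each group of neurons has its own parameter, the model grows combinatorially and reliable estimation becomes the obstacle. Existing methods for neural data keep the patterns or moments that occur often enough to be measured (Ganmor et al., 2011; Cayco-Gajic et al., 2018). They carry no guarantee of finding the interacting groups efficiently in a large population.

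The obstacle is computational. Sparse pairwise models can be learned in nearly quadratic time (Bresler, 2015). Models of order $k$ can be learned from $O(\log N)$ samples, but in time $N^{\Theta(k)}$ (Klivans and Meka, 2017; Hamilton et al., 2017; Vuffray et al., 2020). This cost is believed necessary, because such models encode sparse parity with noise (Bresler et al., 2014; Klivans and Meka, 2017). Gaitonde et al. (2025) reached nearly quadratic time for models of bounded degree by observing every update of a Glauber trajectory. Faster algorithms also exist for ferromagnetic models with hidden units (Bresler et al., 2019), and for supervised problems in which each input receives an independent random bias (Kalai et al., 2009; Chandrasekaran and Klivans, 2025). Alternating signs appear to offer no help, since parity itself alternates:
$$
\prod_{i\in G}(1-2x_i)=\sum_{S\subseteq G}(-2)^{|S|}\prod_{i\in S}x_i .
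$$

Here we prove that alternation does help when activity is sparse and widespread. We assume a bounded total interaction strength per neuron, a lower bound on the nonzero interactions to be recovered, and a population rate spread over a window of sufficiently low values. If the HOIs alternate, or if they shrink, then all interactions up to any fixed order can be found from $O(\log N)$ independent patterns in time $O(N^2\log N)$. The time remains polynomial up to orders of size $O(\log N)$. The result is a worst-case guarantee, and it uses neither dynamics nor random perturbations. Pairwise couplings may have either sign, and the homogeneous part of the model is unknown.

We also determine the limits of this phenomenon for statistical query algorithms. Each doubling of the permitted number of sign exceptions raises the exponent of $N$ by exactly one, provided that the order is large enough. Neither the widespread property nor the access to low rates can be dropped.

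The method regresses moments on the population rate and extrapolates them toward silence. In this way it reads off the weight of a pattern in which exactly $m$ chosen neurons fire, although that pattern has probability $O(N^{-m})$. The closest earlier idea is due to Arpe and Mossel (2008). They learned Boolean functions of few variables from labeled examples at several input biases, using the fact that expectations under a product measure are polynomials in the bias. Our data are unlabeled, the neurons are dependent, and the corresponding analytic structure has to be constructed.

Section 2 introduces the model and states the recovery theorem. Section 3 gives the lower bounds, Section 4 develops the estimator, and Section 5 discusses the results. Proofs appear in the appendices.

## 2. Heterogeneous sparse population of neurons

Let $x\in\{0,1\}^N$ be an activity pattern, with spike count $|x|=\sum_ix_i$ and population rate $R_N=|x|/N$. For a set $S$ of neurons, let $x_S=\prod_{i\in S}x_i$, and let $\mathbf 1_S$ be the pattern in which exactly the members of $S$ fire. We consider
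$$
P(x)=\frac{h(|x|)}{Z}\,e^{\Theta(x)},\qquad \Theta(x)=\sum_{S\ne\emptyset}\theta_Sx_S, \tag{1}
$$
where $h\ge0$ is an unknown base measure function. We write $\theta_i$ for $\theta_{\{i\}}$. A set $S$ with $|S|\ge2$ *interacts* if $\theta_S\ne0$, and its *order* is $|S|$.

Let $p_N(n)=P(|x|=n)$. Then
$$
P(x)=p_N(|x|)\,\pi_{|x|}(x),\qquad
\pi_n(x)=\frac{e^{\Theta(x)}}{Z_n}\,1\{|x|=n\},\qquad
Z_n=\sum_{|x|=n}e^{\Theta(x)} . \tag{2}
$$
We write $\pi_n(F)$ for the expectation of a function $F$ under $\pi_n$.

Choosing $h$ amounts to choosing $p_N$. When $\Theta=0$, we have $Z_n=\binom Nn$. The choice $h(n)=e^{Q_N(n/N)}/Z_n$, with $Q_N$ uniformly bounded, then covers the sparse widespread models of Rodríguez-Domínguez and Shimazaki (2023). The same choice with $\Theta\ne0$ extends them to heterogeneous populations. Eq. (1) also includes the K-pairwise model (Tkačik et al., 2014), and networks in which a shared input shifts all $\theta_i$ by the same random amount.

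### 2.1. Assumptions

Fix an order $k\ge2$ and numbers $\lambda\ge1$ and $\tau,c\in(0,1]$.

**(A1) Bounded total strength.** For every neuron $i$, $\ \sum_{S\ni i}|\theta_S|\le\lambda$.

**(A2) Detectable interactions.** For $2\le m\le k$, every interacting set of order $m$ has $|\theta_S|\ge\tau$. At most one third of the $m$-sets containing any given neuron interact.

**(A3) Widespread activity at low rates.** For some $0<a\le10^{-4}e^{-4\lambda}$ and some resolution $\ell\ge1/N$, every interval $I\subseteq[a,2a]$ of length at least $\ell$ satisfies $P(R_N\in I)\ge c|I|$.

Interactions above order $k$ are restricted only by (A1). The second part of (A2) decides what belongs to $h$ and what belongs to $\Theta$, since $h$ can absorb a constant added to all parameters of one order. It follows from (A1) and the first part when $k<N$ and $N-1\ge3\lambda/\tau$.

If $p_N(n)\ge2c/N$ throughout the window, then (A3) holds with $\ell=2/N$. If $R_N$ converges in distribution to a density that is at least $2c$ on the window, then (A3) holds for any fixed $\ell$ and all large $N$.

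**Definition 1.** An interacting set $S$ with $|S|\ge3$ is *primary* if none of its subsets of size $|S|-1$ interacts. For $2\le J\le k$, the model is *$J$-coherent* if the following holds for every neuron $i$ and every order $m$ with $J<m\le k$. Among the primary interactions of order $m$ that contain $i$, one of the two signs occurs fewer than $2^{J-1}$ times.

Each of the following properties implies 2-coherence.

- **Alternation:** $(-1)^{|S|}\theta_S\ge0$ whenever $|S|\ge3$. Any other assignment of one sign to each order works as well.
- **Shrinkage:** every $S$ with $|S|\ge3$ has a member $i$ with $|\theta_S|\le|\theta_{S\setminus i}|$. In this case there are no primary interactions.

If alternation has at most $b\ge1$ exceptions per neuron and order, the model is $J$-coherent with $J=\min\{k,\,2+\lfloor\log_2b\rfloor\}$.

### 2.2. Recovery of the interactions

A *statistical query* of tolerance $\xi$ specifies a function $F:\{0,1\}^N\to[-1,1]$ and receives its mean under $P$, with an arbitrary error of at most $\xi$ (Kearns, 1998; Feldman et al., 2017). Running times count arithmetic operations, including exponentials and logarithms.

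**Theorem 1.** *There is an absolute constant $C$ with the following property. Suppose that the model (1) satisfies (A1)–(A3) and is $J$-coherent. Let $0<\varepsilon\le\tau$ and $0<\delta<1/2$, put*
$$
B=\frac{1}{c\,\varepsilon\,a^{k}},
$$
*and suppose that $\ell\le a/(C\log B)$. Given $k,J,\lambda,\tau,a,c,\varepsilon,\delta$, an algorithm uses*
$$
B^C\log(N/\delta)\ \text{ independent patterns}\qquad\text{and}\qquad B^CN^J\log(N/\delta)\ \text{ operations}.
$$
*With probability at least $1-\delta$, it returns exactly the interacting sets of order at most $k$. It also returns their parameters, and the differences $\theta_i-\theta_1$, each within $\varepsilon$. It uses the data only through at most $B^CN^J$ statistical queries of tolerance $B^{-C}$.*

The proof is given in Appendix A.1. For the largest permitted $a$, the factor $B^C$ is polynomial in $e^{\lambda k}$, $1/c$ and $1/\varepsilon$.

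**Corollary 1.** *Fix $\lambda$, and let $p_N(n)\propto e^{Q_N(n/N)}$ with $|Q_N|$ bounded by a constant. Assume (A1) and (A2), and suppose that the interactions alternate or shrink. For large $N$, the following hold with probability at least $1-1/N$.*

1. *For fixed $k$ and $\tau$, the interacting sets up to order $k$ are recovered from $O(\log N)$ patterns in time $O(N^2\log N)$.*
2. *For $k=O(\log N)$ and $\tau\ge N^{-O(1)}$, they are recovered in polynomial time. If there are no interactions above order $k$, one also obtains in polynomial time a model (2) within total variation distance $1/N$ of $P$.*

See Appendix A.2. The corollary applies in particular to the polylogarithmic and shifted-geometric spike-count distributions of Rodríguez-Domínguez and Shimazaki (2023).

## 3. Populations for which inference remains hard

We next show that the sign structure, the spread of the rate and the location of the window all matter.

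**Theorem 2.** *In each case below there is a family of models (1), satisfying (A1) and (A2) and having no interactions above order $k$, with the following property for all large $N$. Any algorithm that finds the interacting sets of every member with probability at least $2/3$, using $q$ statistical queries of tolerance $\xi$, obeys the stated bound.*

*(a) **Sign exceptions.** Fix $J\ge2$ and $k\ge2J$, and prescribe any spike-count distribution. The models have this distribution and are $J$-coherent, with $\lambda=1$ and $\tau$ depending only on $J$. At every order, each neuron has at most $2^{J-2}$ interactions of the rarer sign. The bound is*
$$
q/\xi^2\ge\frac12\binom{\lfloor N/2\rfloor}{J}.
$$

*(b) **Concentrated activity.** Fix a distribution $\nu$ on finitely many rates in $(0,1)$, and a sufficiently large $k$. The interactions both alternate and shrink, with $\lambda=1$ and $\tau$ independent of $N$, and $R_N$ converges in distribution to $\nu$. For some $\kappa>0$ depending only on $\nu$,*
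$$
q/\xi^2\ge\tfrac12(N/k)^{\kappa k}.
$$

*(c) **Widespread activity without sparsity.** Fix $k\ge3$, and let $N=2K^4$ with $K$ an integer. The interactions alternate, with $\lambda=30$ and $\tau=N^{-1/4}$, and $p_N(n)\ge2/N$ for $N/3\le n\le2N/3$. For some $c_k>0$,*
$$
q/\xi^2\ge c_kN^{k/2-1}.
$$

The proof is given in Appendix B.

By Theorem 1 and part (a), the query complexity for $J$-coherent models is $\Theta(N^J)$ when $k\ge2J$, the parameters are fixed, and $\tau$ and the tolerance are small constants. Part (b) shows that low firing rates do not suffice, even when alternation and shrinkage hold together. The models in part (c) meet every hypothesis of Theorem 1 with $a=1/3$, except the upper bound on $a$. Without that bound, the theorem would give an exponent of $N$ independent of $k$, which part (c) excludes.

An exponential dependence on $k$ is necessary for every algorithm. If $R_N\le2a$ always, then the models $\Theta=0$ and $\Theta=\tau x_S$, with $|S|=k$ and the same $p_N$, are within total variation distance $2(2a)^k$.

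## 4. The estimator based on extrapolation toward silence

The hypotheses of Theorem 1 are in force in this section. They imply $k\le aN/4$, because $\log B\ge k$ and $\ell\ge1/N$. The four lemmas below are proved in Appendix C.

For $F=\sum_SF_Sx_S$, put $\|F\|=\sum_S|F_S|$. Then $|F|\le\|F\|$ and $\|FG\|\le\|F\|\|G\|$, and hence $\|e^F\|\le e^{\|F\|}$.

### 4.1. Moments as analytic functions of the population rate

Firing probabilities conditioned on the spike count are a familiar description of population activity (Gardella et al., 2016). The first lemma shows that, at low rates, every such conditional moment lies exactly on a bounded analytic function. Its proof uses equations of Kirkwood–Salsburg type, as developed for lattice gases by Gallavotti and Miracle-Sole (1968) and for fixed particle number by Bogolyubov et al. (1969).

**Lemma 1.** *Let $r_0=e^{-4\lambda}/32$. To each $F$ one can assign, linearly in $F$, a function $g_F$ that is holomorphic near the complex disc $|r|\le r_0$ and satisfies*
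$$
|g_F(r)|\le\|F\|\quad(|r|\le r_0),\qquad g_F(n/N)=\pi_n(F)\quad(0\le n\le r_0N).
$$
*Moreover, $\pi_n(x_i)\le1/4$ for these $n$ and every $i$.*

The radius does not depend on $N$ or on the orders present in $\Theta$. Least-squares regression of $F$ on $R_N$ within the window therefore extrapolates stably, in the manner of Demanet and Townsend (2019).

**Lemma 2.** *There is an absolute constant $C_0$ with the following property. Let $0<\eta<1$ and $L=\lceil C_0\log(1/(ca\eta))\rceil$, and suppose that $\ell\le a/(2L)$. For real $F$ with $\|F\|\le1$, one can compute a polynomial of degree less than $L$ that is within $\eta$ of $g_F$ on $|r|\le a$. This takes at most $3L$ nonadaptive queries of tolerance $(ca\eta)^{O(1)}$ and $O(L^3)$ further operations.*

To isolate patterns with $m\le k$ spikes, we use the divided difference
$$
\Delta_mg=\frac{N^m}{m!}\sum_{n=0}^m(-1)^{m-n}\binom mn g(n/N)
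=\frac1{2\pi\mathrm i}\oint_{|r|=a/2}\frac{g(r)\,dr}{\prod_{n=0}^m(r-n/N)} .
$$
The two expressions agree by the residue theorem. Since $m/N\le a/4$, the integral gives
$$
|\Delta_mg|\le2(4/a)^m\max_{|r|\le a/2}|g(r)| . \tag{3}
$$
Thus the factor $N^m$ does not amplify the estimation error.

If $|S|=m$, then $\pi_n(x_S)=0$ for $n<m$. Consequently,
$$
\omega_S:=\Delta_mg_{x_S}=\frac{N^m}{m!}\,\frac{e^{\Theta(\mathbf 1_S)}}{Z_m},\qquad
e^{-2\lambda m}\le\omega_S\le(2e^{2\lambda})^m . \tag{4}
$$
The bounds follow from $|\Theta(x)|\le\lambda|x|$ and $\binom Nm\le N^m/m!\le2^m\binom Nm$. Möbius inversion gives
$$
\sum_{A\subseteq S}(-1)^{|S\setminus A|}\log\omega_A=\theta_S+\kappa_m, \tag{5}
$$
where $\kappa_m$ does not depend on $S$. Ganmor et al. (2011) applied this inversion to frequently observed patterns. Eq. (4) makes it available for patterns that never appear in the data.

### 4.2. Locating the interacting groups

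Eq. (5) evaluates a given group. It remains to decide which groups to evaluate.

Fix a neuron $i$ and an order $2\le m\le k$. Let $\mathcal E$ consist of all interacting sets of order less than $m$ that contain $i$, together with some of the interacting sets of order $m$ that contain $i$. Define
$$
w=\exp\Big(-\sum_{S\in\mathcal E}\theta_Sx_{S\setminus i}\Big),\qquad
\mathcal A=\{S\setminus i:\ i\in S,\ |S|=m,\ \theta_S\ne0,\ S\notin\mathcal E\}.
$$
Multiplication by $w$ cancels the known interactions, as in interaction screening (Vuffray et al., 2020). The family $\mathcal A$ lists those still missing at order $m$. For $T\not\ni i$, write $\bar x_i=1-x_i$ and set
$$
\Gamma_T(r)=g_{x_iwx_T}(r)\,g_{\bar x_i}\big(r-\tfrac1N\big)-g_{x_iw}(r)\,g_{\bar x_ix_T}\big(r-\tfrac1N\big). \tag{6}
$$

**Lemma 3.** *There are weights $v_A$, $A\in\mathcal A$, such that $|v_A|\ge1/B$ and $v_A$ has the sign of $\theta_{A\cup i}$. With $M(T)=\sum_{A\in\mathcal A,\,A\supseteq T}v_A$, they satisfy*
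$$
|\Delta_m\Gamma_T-M(T)|\le B^2\Big/\binom{N-1}{|T|}\qquad\text{for } i\notin T,\ |T|\le m-1 .
$$

Only interactions of order $m$ contribute to $M(T)$. Different orders can cancel at a fixed rate, as they do in parity, but the divided difference separates them. Cancellation within one order requires many interactions of both signs. The next lemma is a quantitative form of this fact, which underlies the bound of Frankl and Pach (1983) on null designs.

**Lemma 4.** *Let $\mathcal A$ be a family of at most $D$ sets of size $d$, with real weights $|v_A|\ge\gamma>0$, and define $M$ as above. Let $j\ge1$, and suppose that $d\le j$ or that one sign occurs fewer than $2^j$ times. If $T$ is a proper subset of a member of $\mathcal A$, then some $T'\supsetneq T$ satisfies*
$$
|T'\setminus T|\le j,\qquad |M(T')|\ge2^{-j}\gamma/D .
$$

The algorithm proceeds order by order. It first evaluates the one-neuron extensions of known groups. It then grows each missing group by at most $J-1$ neurons at a time, guided by estimates of $M$.

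## 5. Discussion

Under (A1)–(A3), the exponent of $N$ in the cost of inference is governed by the number of conflicting signs within an order. The order itself enters only through a singly exponential factor. The features emphasized by Rodríguez-Domínguez and Shimazaki (2023) play distinct roles. Sparsity places some of the data where conditional moments are analytic. The spread of the rate determines these analytic functions. Alternation prevents cancellation within an order, and shrinkage ties each group to a smaller one. The upper tail of the rate distribution is not used.

The result also has a neural interpretation. When $h>0$ and $n$ other neurons are active, the log-odds that neuron $i$ fires are
$$
\log\frac{h(n+1)}{h(n)}+\sum_{S\ni i}\theta_Sx_{S\setminus i}.
$$
The first term is a nonlinearity shared by all neurons. The second describes the particular coincidences to which neuron $i$ responds. Theorem 1 recovers these coincidences up to order $k$ without knowledge of the shared term. Population-wide fluctuations are often treated as a confound. Theorems 1 and 2(b) show that they can make an otherwise intractable search efficient.

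Several limitations remain. The constants are far from optimal, and the window in (A3) is too low for recordings of a few hundred neurons. We assume independent patterns and a model of the form (1) for the observed neurons. Assumption (A2) excludes a diffuse background of arbitrarily weak heterogeneous interactions at the orders being recovered. Finally, Theorem 2 concerns statistical query algorithms only.

## Appendix A. Heterogeneous sparse population of neurons

### A.1. Proof of Theorem 1

Put $D=\lambda/\tau$. Each neuron lies in at most $D$ interacting sets of order at most $k$. The quantities $D$, $2^k$, $e^{\lambda k}$, $a^{-k}$, $1/c$ and $1/\varepsilon$ are all at most $B$. All constants in exponents below are absolute. We apply Lemma 2 with $\eta=B^{-O(1)}$, so that $L=O(\log B)$. Its condition $\ell\le a/(2L)$ holds when $C$ is large enough.

We first assume that all queries are answered within their tolerance.

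**Step 1: evaluating a parameter.** By Lemma 2 and Eqs. (3) and (4), we can estimate $\log\omega_A$, for $|A|\le k$, to any prescribed accuracy $B^{-O(1)}$. This gives $\theta_i-\theta_1=\log\omega_{\{i\}}-\log\omega_{\{1\}}$. By Eq. (5), it also gives $\theta_S+\kappa_m$ for any $m$-set $S$.

To determine $\kappa_m$ for $m\ge2$, take any $\min\{\lceil3D\rceil,\binom{N-1}{m-1}\}$ of the $m$-sets containing neuron 1. At most a third of them interact. The median of their estimates therefore estimates $\kappa_m$ with the same accuracy.

We can thus *evaluate* any $\theta_S$ with $2\le|S|\le k$ to accuracy $\varepsilon_1=B^{-C_1}\le\varepsilon/3$, using $B^{O(1)}$ queries. The constant $C_1$ is chosen in Step 3. Comparison with $\tau/2$ decides whether $S$ interacts. An evaluation uses no previously estimated interaction, so errors do not accumulate across orders.

**Step 2: reduction to primary interactions.** We treat $m=2,\dots,k$ in turn. Suppose that all interacting sets of order less than $m$ have been found and evaluated.

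If $\binom{N-1}{m-1}<8B^5$, evaluate all $m$-sets, of which there are fewer than $8B^5N$. This completes order $m$.

Otherwise, let $s$ be the least integer with $\binom{N-1}s\ge8B^5$, so that $1\le s\le m-1$. If $m\ge3$, evaluate all one-neuron extensions of the interacting $(m-1)$-sets. There are at most $DN^2$ of them, and every interaction of order $m$ that is still missing is then primary.

For each neuron $i$, let $\mathcal E$ be the list of its known interactions, and define $\mathcal A$ as in Section 4.2. By $J$-coherence and Lemma 3, Lemma 4 applies with $d=m-1$, $j=J-1$ and $\gamma=1/B$. Its lower bound is at least $\zeta:=B^{-3}$.

**Step 3: testing a partial group.** Let $i\notin T$ and $s\le|T|\le m-1$. Binomial coefficients increase over this range, so Lemma 3 gives $|\Delta_m\Gamma_T-M(T)|\le\zeta/8$.

Form $\hat w$ from the evaluated parameters in place of the true ones. Then
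$$
\|\hat w-w\|\le e^\lambda(e^{D\varepsilon_1}-1).
$$
By Lemma 1, replacing $w$ by $\hat w$ changes each factor in Eq. (6) by at most this amount. The four functions whose moments are needed have norm at most $2e^\lambda$, so Lemma 2 applies to them after rescaling. On $|r|\le a/2$, both $r$ and $r-1/N$ lie in the disc $|r|\le a$. By Eq. (3), if $C_1$ is large enough and $\eta=B^{-O(1)}$ is small enough, we obtain $\Delta_m\Gamma_T$ within $\zeta/8$. Hence we obtain $M(T)$ within $\zeta/4$.

We *accept* $T$ if this estimate has modulus at least $\zeta/2$. Every $T$ with $|M(T)|\ge\zeta$ is accepted. Every accepted $T$ has $M(T)\ne0$, and so lies in a member of $\mathcal A$.

**Step 4: the search.** Test all $T\not\ni i$ with $s\le|T|\le\min\{s+J-2,\,m-1\}$. By the minimality of $s$, their number is at most
$$
\binom{N-1}{s-1}N^{J-1}<8B^5N^{J-1}.
$$
If $\mathcal A\ne\emptyset$, Lemma 4 applied to an $(s-1)$-subset of a member shows that one of them is accepted. So if none is accepted, neuron $i$ is finished at this order.

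Given an accepted $T$ with $|T|<m-1$, test its proper extensions by at most $J-1$ neurons other than $i$, up to size $m-1$. Lemma 4 guarantees that one is accepted, and we replace $T$ by it. After at most $k$ such steps we have $|T|=m-1$, and then $T\in\mathcal A$.

Evaluate $\theta_{T\cup i}$, add $T\cup i$ to the list $\mathcal E$ of neuron $i$, and restart Step 4. Removing a member of $\mathcal A$ preserves the hypothesis of Lemma 4. After at most $D+1$ passes, all interactions of order $m$ that contain $i$ have been found.

**Step 5: resources.** Summing over orders, neurons, passes and steps gives $B^{O(1)}N^J$ queries of tolerance $\xi=B^{-O(1)}$. If the neurons are processed in parallel, the queries fall into $B^{O(1)}$ rounds, and those of each round depend only on earlier rounds.

We answer each round with empirical means over fresh patterns. By Hoeffding's inequality and a union bound, $O(\xi^{-2}\log(B^{O(1)}N^J/\delta))$ patterns per round make all answers valid with probability at least $1-\delta$. Since $J\le B$, the total is $B^{O(1)}\log(N/\delta)$ patterns. Once the spike count of a pattern is known, each query function is evaluated on it in $B^{O(1)}$ operations. The algorithm is stopped if it exceeds these budgets. ∎

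### A.2. Proof of Corollary 1

If $|Q_N|\le Q$, then $p_N(n)\ge e^{-2Q}/(N+1)$. Hence (A3) holds with $a=10^{-4}e^{-4\lambda}$, $c=e^{-2Q}/4$ and $\ell=2/N$. Apply Theorem 1 with $J=2$, $\varepsilon=\tau$ and $\delta=1/(2N)$. The quantity $B$ is constant in the first case and polynomial in $N$ in the second, so the condition on $\ell$ holds for large $N$.

For the last assertion, take $\varepsilon=\tau/(\lambda N^3)$ instead. At most $2N\lambda/\tau$ parameters are returned, so they determine $\Theta(x)-\theta_1|x|$ uniformly within $2/N^2$. They therefore determine each $\pi_n$ within a factor $e^{\pm4/N^2}$. With probability at least $1-1/(2N)$, the histogram of polynomially many further spike counts is within total variation distance $1/(2N)$ of $p_N$. Substitution into Eq. (2) proves the claim. ∎

## Appendix B. Populations for which inference remains hard

We use the standard averaging argument for statistical queries (Blum et al., 1994; Feldman et al., 2017). Let $P_G$, $G\in\mathcal G$, be at least six models with different collections of interacting sets, and let $P_0$ be a reference distribution. Suppose that
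$$
\frac1{|\mathcal G|}\sum_G(\mathbb E_GF-\mathbb E_0F)^2\le\sigma\qquad\text{whenever }|F|\le1. \tag{7}
$$
We claim that $q/\xi^2\ge1/(2\sigma)$.

Answer each query with $\mathbb E_0F$ whenever that answer is valid. Fix the random choices of the algorithm, and consider the run in which every answer is $\mathbb E_0F$. By Markov's inequality, this run is invalid for at most a fraction $q\sigma/\xi^2$ of the models. Its output is correct for at most one model. Averaging over the random choices gives $2/3\le q\sigma/\xi^2+1/6$, which proves the claim.

In all three constructions, the second part of (A2) holds for large $N$.

### B.1. Sign exceptions

Let $P_0$ be the exchangeable distribution with the prescribed spike counts. Form the pairs $\{2l-1,2l\}$ for $l\le\lfloor N/2\rfloor$. For a set $G$ of $J$ pair indices, put
$$
f_G=\prod_{l\in G}(x_{2l-1}-x_{2l}),\qquad P_G=P_0\,(1+tf_G),
$$
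where $t\in(0,1)$ is small.

Swapping the two neurons of a pair in $G$ preserves $P_0$ and $|x|$, and reverses the sign of $f_G$. Hence $P_G$ has the prescribed spike-count distribution. The same swap, applied to a pair in $G\setminus G'$, shows that distinct $f_G$ are orthogonal in $L^2(P_0)$. Their norms are at most one, so Bessel's inequality gives Eq. (7) with $\sigma=1/\binom{\lfloor N/2\rfloor}J$.

Since $f_G\in\{0,\pm1\}$,
$$
\Theta=\log(1+tf_G)=\operatorname{artanh}(t)\,f_G+\tfrac12\log(1-t^2)\prod_{l\in G}(x_{2l-1}+x_{2l}-2x_{2l-1}x_{2l}).
$$
The nonzero parameters of order $J$ equal $\log(1\pm t)$, and each participating neuron lies in $2^{J-2}$ interactions of each sign. For $1\le s\le J$, the nonzero parameters of order $J+s$ all equal $\frac12(-2)^s\log(1-t^2)$. There are no others. Thus the model is $J$-coherent. A small $t$ depending only on $J$ gives $\lambda=1$, with $\tau$ depending only on $J$. ∎

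### B.2. Concentrated activity

Write $\nu=\sum_{l=1}^d\nu_l\delta_{p_l}$. Let $\mu_p$ be the product distribution with rate $p$, and put $P_0=\sum_l\nu_l\mu_{p_l}$, which depends on $x$ only through $|x|$. Set $n_0=\lfloor k/d\rfloor$ and $j=\lfloor n_0\min_lp_l/4\rfloor$. For large $k$ we have $j\ge\kappa k\ge1$, with $\kappa$ depending only on $\nu$.

Let $G$ be a set of $dn_0$ neurons, divided in increasing order into blocks $G_1,\dots,G_d$ of size $n_0$. Define
$$
f_l=\sum_{T\subseteq G_l,\ |T|\ge j}(1-p_l/2)^{n_0-|T|}\,(-1/2)^{|T|}\prod_{i\in T}(x_i-p_l),\qquad f_G=\prod_{l=1}^df_l .
$$
For $S\subseteq G_l$ of size $s$, expanding the products shows that the coefficient of $x_S$ in $f_l$ is
$$
(-1/2)^s\,\Pr\big[s+\operatorname{Bin}(n_0-s,\,p_l/2)\ge j\big].
$$
The probability is at least $\Pr[\operatorname{Bin}(n_0,p_l/2)\ge j]$, which exceeds $3/4$ for large $k$ by Chebyshev's inequality. Hence, for $S\subseteq G$, the coefficient of $x_S$ in $f_G$ has sign $(-1)^{|S|}$. Adding a neuron of $G$ to $S$ multiplies its magnitude by at most $2/3$.

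Put $P_G=P_0(1+tf_G)$. The coefficients of $\log(1+tf_G)$ are $t$ times those of $f_G$, up to $O(t^2)$. For a small $t>0$ independent of $N$, they alternate, shrink and satisfy (A1) with $\lambda=1$, and $|tf_G|\le1/2$. Their smallest nonzero magnitude is independent of $N$.

Under $\mu_{p_l}$, the expansion of $f_G$ in the orthonormal product basis involves only sets $T\subseteq G$ with $|T|\ge j$, because of the factor $f_l$. In particular, $f_G$ has mean zero under each $\mu_{p_l}$. So $P_G$ is normalized, and its marginal outside $G$ agrees with that of $P_0$. Its population rate therefore converges to $\nu$.

Let $\hat F_l(T)$ be the coefficients of a query $F$ in the same basis. By the Cauchy–Schwarz inequality,
$$
\big(\mathbb E_{\mu_{p_l}}[tf_GF]\big)^2\le\sum_{T\subseteq G,\ |T|\ge j}\hat F_l(T)^2 .
$$
A uniformly random $G$ contains $T$ with probability at most $(k/N)^{|T|}$. Parseval's identity and convexity over $l$ give Eq. (7) with $\sigma=(k/N)^j$. ∎

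### B.3. Widespread activity without sparsity

Take $K^4$ free neurons and $K^3$ blocks of $K$ neurons each. With $n_b$ the spike count of block $b$, put
$$
\Theta_0=-\frac{10}K\sum_bn_b(K-n_b).
$$
Within a block, $\theta_i=-10(K-1)/K$ and $\theta_{\{i,i'\}}=20/K$, so (A1) holds with $\lambda=30$. Let $P_0$ be the model (2) with $\Theta=\Theta_0$ and with spike count uniform on the integers in $[N/3,2N/3]$.

We first show that a very small common input produces each of these counts. Let $\mu^u\propto\exp(\Theta_0+u|x|/K)$ for $|u|\le10$.

At $u=0$, the patterns of a block with $K/10<n_b<9K/10$ have total weight at most $2^Ke^{-0.9K}=o(1)$, whereas silence has weight one. By symmetry, each of the two remaining ranges has probability $1/2-o(1)$. At $u=10$, the weights in the lower range grow by a factor of at most $e$, and those in the upper range by at least $e^9$. The mean of $n_b$ then exceeds $0.89K$ for large $K$, so the mean population rate exceeds $2/3$. By symmetry it is below $1/3$ at $u=-10$. Thus each $n\in[N/3,2N/3]$ is the mean count under some $\mu^u$.

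We claim that $\mu^u(|x|=n)\ge1/N$ for this $u$ and large $K$. Let $Y$ be the total count of the blocks, with variance $V\le K^5$.

- If $V\le K^4/2$, Chebyshev's inequality gives $\Pr(|Y-\mathbb EY|\le K^2)\ge1/2$.
- Otherwise, the Gaussian approximation to this probability is $\Omega(K^2/\sqrt V)$. The Berry–Esseen error is $O(K/\sqrt V)$, because the summands are bounded by $K$.

In both cases the probability is $\Omega(K^{-1/2})$. The count of the free neurons is an independent binomial variable with $K^4$ trials and rate $1/2+O(1/K)$. It takes each integer value within $K^2$ of its mean with probability $\Omega(K^{-2})$. Hence $\mu^u(|x|=n)=\Omega(K^{-5/2})$, which proves the claim.

For a set $G$ of $k$ free neurons, put
$$
f_G=\prod_{i\in G}(1-2x_i),\qquad P_G\propto P_0\,(1+tf_G),\qquad t=3^{-k}.
$$
The added parameters are $\operatorname{artanh}(t)(-2)^{|S|}$ for nonempty $S\subseteq G$. So the interactions alternate, (A1) still holds, and $\tau=N^{-1/4}$ is valid for large $N$. Each count in $[N/3,2N/3]$ has probability at least $\frac{1-t}{1+t}(N/3+1)^{-1}\ge2/N$.

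Let $|F|\le1$ and $\tilde F=F-\mathbb E_0F$. Then
$$
|\mathbb E_GF-\mathbb E_0F|=\frac{t\,|\mathbb E_0[\tilde Ff_G]|}{1+t\,\mathbb E_0f_G}\le|\mathbb E_0[\tilde Ff_G]| .
$$
Fix $n$ and its $u$, and put $F_n=\tilde F\,1\{|x|=n\}/\mu^u(|x|=n)$. Then $\mathbb E_0[\tilde Ff_G\mid|x|=n]=\mathbb E_{\mu^u}[F_nf_G]$, and $\mathbb E_{\mu^u}F_n^2\le4N$.

For a free neuron, write $1-2x_i=\beta+\sqrt{1-\beta^2}\,\phi_i$, where $|\beta|\le5/K$ and $\phi_i$ has mean zero and variance one. The products $\prod_{i\in T}\phi_i$ are orthonormal. Let $\hat F_n(T)$ be the coefficients of $F_n$ against them. By the Cauchy–Schwarz inequality,
$$
\big(\mathbb E_{\mu^u}[F_nf_G]\big)^2\le2^k\sum_{T\subseteq G}(25/K^2)^{k-|T|}\,\hat F_n(T)^2 .
$$
A uniformly random $G$ contains $T$ with probability at most $(k/K^4)^{|T|}\le(25/K^2)^{|T|}$. By Bessel's inequality, the average of the right side over $G$ is at most $4N(50/K^2)^k$. Convexity over $n$ gives Eq. (7) with $\sigma=O_k(N^{1-k/2})$. ∎

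## Appendix C. The estimator based on extrapolation toward silence

### C.1. Proof of Lemma 1

Put
$$
\psi_i=\sum_{S\ni i}\theta_Sx_{S\setminus i},\qquad b_i=\bar x_ie^{\psi_i},\qquad b=\frac1N\sum_ib_i .
$$
By (A1), $\|b_i\|\le2e^\lambda$, $\|b\|\le2e^\lambda$ and $b(0)\ge e^{-\lambda}$.

Switching on neuron $i$ increases $\Theta$ by $\psi_i$. Therefore, if $F$ does not depend on $x_i$ and $n\ge1$,
$$
\pi_n(x_iF)=\frac{Z_{n-1}}{Z_n}\,\pi_{n-1}(b_iF). \tag{8}
$$
Taking $F=1$ and averaging over $i$ gives $n/N=(Z_{n-1}/Z_n)\,\pi_{n-1}(b)$. Hence, for $T\ne\emptyset$ and $i=\min T$,
$$
\pi_n(x_T)=\frac nN\,\frac{\pi_{n-1}(b_ix_{T\setminus i})}{\pi_{n-1}(b)} . \tag{9}
$$

We now let $n/N$ be complex. Let $\mathcal B$ be the set of complex linear functionals $\rho$ on functions of $x$ such that $\rho(1)=1$ and $|\rho(x_T)|\le e^{-2\lambda}/4$ for all $T\ne\emptyset$. It contains $\pi_0$. Every $\rho\in\mathcal B$ satisfies $|\rho(F)|\le\|F\|$ and
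$$
|\rho(b)|\ge b(0)-\tfrac14e^{-2\lambda}\|b\|\ge\tfrac12e^{-\lambda}.
$$
Define the linear functional $\mathcal K_r\rho$ by $(\mathcal K_r\rho)(1)=1$ and
$$
(\mathcal K_r\rho)(x_T)=r\,\frac{\rho(b_ix_{T\setminus i})}{\rho(b)},\qquad i=\min T .
$$
The right side has modulus at most $4e^{2\lambda}|r|$. Thus $\mathcal K_r$ maps $\mathcal B$ into itself whenever $|r|\le2r_0$. Also, $\mathcal K_0\rho=\pi_0$ for every $\rho\in\mathcal B$.

With $n_*=\lfloor r_0N\rfloor$, define
$$
\rho_r=\mathcal K_r\,\mathcal K_{r-1/N}\cdots\mathcal K_{r-n_*/N}\,\pi_0,\qquad g_F(r)=\rho_r(F).
$$
For $|r|\le r_0$, all subscripts have modulus at most $2r_0$. So $\rho_r\in\mathcal B$, and no denominator vanishes. Hence $g_F$ is a rational function with no pole on the closed disc, and it is bounded there by $\|F\|$.

If $r=n/N$ with $0\le n\le n_*$, the composition contains $\mathcal K_0$, which returns $\pi_0$. The maps applied after it are $\mathcal K_{1/N},\dots,\mathcal K_{n/N}$. By Eq. (9), they produce $\pi_1,\dots,\pi_n$. Thus $\rho_{n/N}=\pi_n$. In particular $\pi_n\in\mathcal B$, which gives $\pi_n(x_i)\le1/4$. ∎

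### C.2. Proof of Lemma 2

Let $W$ be the indicator of $a\le R_N\le2a$, and put $\|p\|_W^2=\mathbb E[W\,p(R_N)^2]$. We first show that every real polynomial $p$ of degree less than $L$ satisfies
$$
\max_{|r|\le2a}|p(r)|\le\Lambda\|p\|_W,\qquad\Lambda=44^L\sqrt{2L/(ca)} . \tag{10}
$$
Divide $[a,2a]$ into $2L$ equal intervals. By (A3), each has probability at least $ca/(2L)$. Each therefore contains a point where $|p|\le\sqrt{2L/(ca)}\,\|p\|_W$. Choose such points $r_1<\dots<r_L$ in every second interval, so that $|r_l-r_{l'}|\ge|l-l'|\,a/(2L)$. On $|r|\le2a$, the moduli of the Lagrange basis polynomials for these nodes sum to at most
$$
\sum_{l=1}^L\frac{(8L)^{L-1}}{(l-1)!\,(L-l)!}=\frac{(16L)^{L-1}}{(L-1)!}\le(16e)^L\le44^L .
$$
This proves Eq. (10).

Let $p_0$ be the Taylor polynomial of $g_F$ at zero, of degree $L-1$. It is real, by the construction of $g_F$. Since $2a/r_0\le1/156$, Cauchy's estimate gives $|g_F-p_0|\le2\cdot156^{-L}$ on $|r|\le2a$.

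Let $p_*$ be the orthogonal projection of $g_F$ onto polynomials of degree less than $L$, with respect to $\|\cdot\|_W$. Then $\|p_*-p_0\|_W\le\|g_F-p_0\|_W$. By Eq. (10),
$$
\max_{|r|\le2a}|p_*-g_F|\le2(\Lambda+1)\,156^{-L}\le\eta/2,
$$
provided that $C_0$ is large enough.

It remains to compute $p_*$. Write $p_*(r)=\sum_{l<L}\beta_l\,(r/2a)^l$ and $U=R_N/(2a)$. By Lemma 1, $g_F(R_N)=\mathbb E[F\mid R_N]$ on the window. So $\beta$ solves $H\beta=y$, where
$$
H_{ll'}=\mathbb E[WU^{l+l'}],\qquad y_l=\mathbb E[WU^lF].
$$
These entries are given by fewer than $3L$ queries.

The Euclidean norm of the coefficient vector of a polynomial, in this basis, is at most its maximum on $|r|=2a$. Eq. (10) therefore gives $\|H^{-1}\|_{\mathrm{op}}\le\Lambda^2$. Since $\|p_*\|_W\le1$, it also gives $\|\beta\|_2\le\Lambda$.

Take the tolerance $\xi=\eta/(8L^2\Lambda^3)=(ca\eta)^{O(1)}$. The estimated matrix has an inverse of norm at most $2\Lambda^2$, and the estimated solution satisfies
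$$
\|\hat\beta-\beta\|_2\le2\Lambda^2\big(\sqrt L\,\xi+L\xi\Lambda\big)\le4L\Lambda^3\xi .
$$
On $|r|\le2a$, the resulting polynomial differs from $p_*$ by at most $\sqrt L\,\|\hat\beta-\beta\|_2\le\eta/2$. ∎

### C.3. Proof of Lemma 3

Write $e^{\psi_i}w=e^{\theta_i}(1+u)$. The function $\log(1+u)$ collects the interactions containing $i$ that are not in $\mathcal E$, and all of these have order at least $m$. Thus $u$ vanishes on patterns with at most $m-2$ spikes. For $|A|=m-1$ and $i\notin A$, we have $u(\mathbf 1_A)=e^{\theta_{A\cup i}}-1$ if $A\in\mathcal A$, and $u(\mathbf 1_A)=0$ otherwise.

Since $\pi_0$ is concentrated on silence, $\Gamma_T(0)=0$. For $1\le n\le m$, Eq. (8) gives
$$
\Gamma_T(n/N)=\frac{Z_{n-1}}{Z_n}\,e^{\theta_i}\Big[\pi_{n-1}(\bar x_iux_T)\,\pi_{n-1}(\bar x_i)-\pi_{n-1}(\bar x_iu)\,\pi_{n-1}(\bar x_ix_T)\Big],
$$
because the terms without $u$ cancel. This vanishes for $n<m$. Hence
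$$
\Delta_m\Gamma_T=\frac{N^m}{m!}\,\Gamma_T(m/N)=M(T)-M(\emptyset)\,\pi_{m-1}(x_T\mid x_i=0),
$$
with weights
$$
v_A=\pi_{m-1}(\bar x_i)\cdot\frac{N^m}{m!}\frac{e^{\theta_i+\Theta(\mathbf 1_A)}}{Z_m}\cdot\big(e^{\theta_{A\cup i}}-1\big).
$$

The first factor of $v_A$ lies in $[3/4,1]$ by Lemma 1. The second obeys the bounds in Eq. (4), since $|\theta_i+\Theta(\mathbf 1_A)|\le\lambda m$. The third has the sign of $\theta_{A\cup i}$ and modulus at least $\tau/2$. By (A1), its moduli sum to at most $e^\lambda$ over $A$. Therefore
$$
|v_A|\ge\tfrac38\,\tau e^{-2\lambda k}\ge1/B,\qquad|M(\emptyset)|\le e^\lambda(2e^{2\lambda})^k\le B .
$$
Finally, comparison with the uniform distribution on $(m-1)$-sets that avoid $i$ gives
$$
\pi_{m-1}(x_T\mid x_i=0)\le e^{2\lambda(m-1)}\binom{m-1}{|T|}\Big/\binom{N-1}{|T|}\le B\Big/\binom{N-1}{|T|}.
$$
Multiplying the last two bounds proves the lemma. ∎

### C.4. Proof of Lemma 4

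If $d\le j$, take $T'$ to be a member of $\mathcal A$ that contains $T$.

Otherwise, discard the members that do not contain $T$. By symmetry, we may suppose that fewer than $2^j$ of the remaining weights are negative. We claim that at most $j$ conditions, each of the form "$z\in A$" or "$z\notin A$" with $z\notin T$, select a nonempty subfamily whose weights have one sign.

If there is no negative member, no condition is needed. While at least two negative members remain, choose $z$ on which two of them differ. Impose whichever condition on $z$ keeps at most half of the negative members; it keeps at least one. After at most $j-1$ conditions, exactly one negative member $A^*$ remains. If a positive member $A'$ also remains, choose $z\in A'\setminus A^*$ and impose "$z\in A$". This proves the claim.

The total weight of the selected subfamily has modulus at least $\gamma$. By inclusion–exclusion, it is a signed sum of at most $2^j$ values $M(T\cup V)$, with $V\cap T=\emptyset$ and $|V|\le j$. One of these values has modulus at least $2^{-j}\gamma$. If the corresponding $V$ is nonempty, take $T'=T\cup V$.

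If it is empty, use the identity
$$
\sum_{z\notin T}M(T\cup z)=(d-|T|)\,M(T).
$$
At most $(d-|T|)D$ terms on the left are nonzero. So one of them has modulus at least $|M(T)|/D\ge2^{-j}\gamma/D$. ∎
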